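# A Short Convergence Proof for the Stratified Gauss–Newton Method in Nonlinear Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao, Ding, Feng and Li proposed a stratified Gauss–Newton method for the KKT system of a nonlinear semidefinite program. Their main theorem states that, for a suitable correction threshold, its accumulation points are directionally stationary. If the second order sufficient condition (SOSC) and the strict Robinson constraint qualification (SRCQ) hold at one of them, then that point is a KKT pair, the iterates identify its stratum, and they converge to it superlinearly, or quadratically for $LC^2$ data. We give a short proof of this theorem, for the same algorithm and under the same hypotheses. The SOSC and the SRCQ enter only through one lemma of linear algebra. Identification follows because a displacement normal to the stratum cannot reduce the tangential part of the error.

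**Key words:** nonlinear semidefinite programming; stratification; Gauss–Newton method; error bound; superlinear convergence

## 1 Introduction

Let $\mathbb X$ be a Euclidean space, and let $f:\mathbb X\to\mathbb R$ and $g:\mathbb X\to\mathbb S^n$ be of class $C^2$. We study the nonlinear semidefinite program

$$
\min_{x\in\mathbb X}\ f(x)\qquad\text{s.t.}\quad g(x)\in\mathbb S^n_+ .
$$

Write $\Pi_\pm$ for the metric projections onto the positive and negative semidefinite cones. The Karush–Kuhn–Tucker (KKT) pairs $(x,y)$ are the zeros of

$$
F=\begin{bmatrix}F_1\\ F_2\end{bmatrix}
=\begin{bmatrix}\nabla f(x)+\nabla g(x)y\\ \Pi_+(g(x)+y)-g(x)\end{bmatrix}.
$$

This mapping is nonsmooth where $g(x)+y$ is singular.

The classical analysis of Newton methods for $F=0$ requires all generalized Jacobians at the solution to be nonsingular, a property characterized by Sun [10]. Feng, Ding and Li [6] relaxed this requirement with a correction step that sets the small eigenvalues of $g(x)+y$ to zero. Deng et al. [4] combined such a step with an error bound assumption, and Lin, Luo and Zhou [7] used it in a local method for sparse problems.

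Bao, Ding, Feng and Li [2] obtained a global method by stratifying the space according to the inertia of $g(x)+y$. Their stratified Gauss–Newton (SGN) method decreases $\varphi=\frac12\|F\|^2$. It corrects the iterate and then chooses the best of one tangential and two normal steps. Their main convergence result [2, Theorems 9–11 and Corollary 7] gives directional stationarity of accumulation points. Under the SOSC and the SRCQ, it also gives the KKT property, identification of the stratum, and a fast local rate. We restate it as Theorem 1.

The proof in [2], the only one we know, uses analytic functional calculus, the Riemannian exponential map and a regularity theory on strata. It also needs twelve auxiliary results in Appendices C and D of that paper. The central one, [2, Proposition D.1], bounds from below the angle between $F(z)$ and every increment of $F$ in a normal direction. We replace this machinery with three observations.

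1. A directionally stationary point and a zero of $F'(z;\cdot)$ lead to the same linear system, with different signs on one block. One lemma therefore yields the KKT property, the injectivity of the tangential derivative, and an error bound in the whole space.
2. The current iterate and both normal candidates differ from the corrected point by normal vectors, so they all have the same tangential error. By the error bound, none of them can compete with the tangential step. No angle estimate is needed.
3. In the variables $(x,g(x)+y)$, the retraction is a nearest-point projection, so it at most doubles the distance to the solution. For global convergence, it suffices to propagate one strict inequality by continuity. No second order expansion of the retraction is needed.

Several ingredients are known. The algorithm, the change of variables and the elementary facts in (4) and Lemma 3 come from [2]. The error bound under the SOSC and the SRCQ is due to Zhang and Zhang [13]; see Ding, Sun and Zhang [5] for a converse. It is mentioned in [2] but not used in the convergence proof there. The block computation in Lemma 2 follows the pattern of [10] and [2, Theorem 9]. Comparing the Levenberg–Marquardt step with a trial vector is a device of Yamashita and Fukushima [12]. Deducing stationarity from a locally uniform decrease follows Polak [9] and, on stratified sets, Olikier, Gallivan and Absil [8].

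We prove all of these ingredients in the form needed. Beyond textbook facts, we quote only the formula for $\Pi_+'$ and the local properties of the projection onto a submanifold. Both are also quoted in [2].

Section 2 fixes notation. Section 3 describes the strata and proves the algebraic lemma. Section 4 states the algorithm and proves the theorem, and Section 5 concludes. A routine smoothness statement is verified in Appendix A.

## 2 Preliminaries

The map $(x,y)\mapsto(x,A)$ with $A=g(x)+y$ is a $C^2$ diffeomorphism of $\mathbb X\times\mathbb S^n$. It preserves directional stationarity. Being locally bi-Lipschitz, it also preserves superlinear and quadratic convergence. **From now on we use the variables $z=(x,A)$**, and $y$ abbreviates $A-g(x)$. Thus

$$
F(z)=\bigl(\nabla f(x)+\nabla g(x)(A-g(x)),\ \ \Pi_+(A)-g(x)\bigr),
$$

which is locally Lipschitz. We write $\nabla g(x)=g'(x)^*$ and $L(x,y)=f(x)+\langle y,g(x)\rangle$. The class $LC^2$ consists of the $C^2$ maps with locally Lipschitz second derivatives.

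### 2.1 Directional derivatives

Let $A=P\operatorname{Diag}(\lambda)P^\top$ with $P$ orthogonal. Let $\alpha,\beta,\gamma$ index the positive, zero and negative eigenvalues. When we work at $z=(x,A)$, entries, blocks and Hadamard products $\circ$ are taken in the basis $P$. Let $K=K(A)$ be the orthogonal projector onto $\ker A$, so that $KHK$ retains only the block $H_{\beta\beta}$.

Let $\Xi$ be the symmetric matrix with entries $1$ on $\alpha\times(\alpha\cup\beta)$, entries $\lambda_i/(\lambda_i-\lambda_j)$ on $\alpha\times\gamma$, and entries $0$ on $(\beta\cup\gamma)\times(\beta\cup\gamma)$. By [11, Theorem 4.7], $\Pi_+$ is directionally differentiable and $\Pi_+'(A;H)=\Xi\circ H+\Pi_+(KHK)$. Hence

$$
F'(z;(d,H))=
\begin{bmatrix}
\nabla^2_{xx}L(x,y)\,d+\nabla g(x)\bigl(H-g'(x)d\bigr)\\[2pt]
\Xi\circ H+\Pi_+(KHK)-g'(x)d
\end{bmatrix}. \tag{1}
$$

A point $z$ is *D-stationary* if $\varphi'(z;h)=\langle F(z),F'(z;h)\rangle\ge0$ for every direction $h$.

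### 2.2 Regularity conditions

As in [2], the two conditions are defined at every point $z$, whether or not $F(z)=0$. Put

$$
\mathcal K=\{B\in\mathbb S^n\mid B_{\beta\beta}\succeq0,\ B_{\beta\gamma}=0,\ B_{\gamma\gamma}=0\}.
$$

**Definition 1.** The *SRCQ* holds at $z$ if $g'(x)\mathbb X+\mathcal K=\mathbb S^n$.

**Definition 2.** The *SOSC* holds at $z$ if every $u\ne0$ with $g'(x)u\in\mathcal K$ satisfies

$$
\mathcal Q_z(u):=\langle u,\nabla^2_{xx}L(x,y)u\rangle+2\sum_{i\in\alpha}\sum_{j\in\gamma}\frac{-\lambda_j}{\lambda_i}\,[g'(x)u]_{ij}^2>0 .
$$

## 3 The KKT mapping on the inertia strata

### 3.1 Tangential and normal directions

The *stratum* of $\bar z=(\bar x,\bar A)$ is the set $\mathcal M$ of all $(x,A)$ such that $A$ has the same inertia as $\bar A$. The following facts are proved in Appendix A.

**Lemma 1.** *The stratum $\mathcal M$ is a smooth submanifold, and $K$ is smooth on it. Its tangent and normal spaces at $z$ are*

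$$
\mathcal T_z=\{(d,H)\mid KHK=0\},\qquad \mathcal N_z=\{(0,N)\mid N=KNK\}. \tag{2}
$$

*There is a $C^1$ map $\widetilde F$, defined on a neighborhood of $\bar z$ in $\mathbb X\times\mathbb S^n$, that agrees with $F$ on $\mathcal M$. For $z\in\mathcal M$ near $\bar z$,*

$$
J_z:=F'(z;\cdot)|_{\mathcal T_z}=\widetilde F'(z)|_{\mathcal T_z}. \tag{3}
$$

*If $f$ and $g$ are $LC^2$ near $\bar x$, then $\widetilde F'$ is Lipschitz near $\bar z$.*

Along normal rays, $F$ is affine. Indeed, if $(0,N)\in\mathcal N_z$, then $A$ and $N$ occupy complementary diagonal blocks, so for $t\ge0$

$$
F(z+t(0,N))=F(z)+tE_z(N),\qquad E_z(N):=\bigl(\nabla g(x)N,\ \Pi_+(N)\bigr). \tag{4}
$$

### 3.2 A consequence of the SOSC and the SRCQ

**Lemma 2.** *Suppose the SOSC and the SRCQ hold at $z$. Let $u\in\mathbb X$, $V\in\mathbb S^n$ and $U=g'(x)u$ satisfy*

$$
\nabla^2_{xx}L(x,y)u+\nabla g(x)V=0,\qquad U=\Xi\circ(U+V)\ \text{ outside the }\beta\beta\text{ block}. \tag{5}
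$$

*Assume that $U_{\beta\beta}\succeq0$, that $V_{\beta\beta}$ is positive or negative semidefinite, and that $\langle U_{\beta\beta},V_{\beta\beta}\rangle\ge0$. Then $u=0$ and $V=0$.*

*Proof.* Block by block, the second equation in (5) reads

$$
V_{\alpha\alpha}=0,\quad V_{\alpha\beta}=0,\quad U_{\beta\gamma}=0,\quad U_{\gamma\gamma}=0,\quad
V_{ij}=\frac{-\lambda_j}{\lambda_i}U_{ij}\quad(i\in\alpha,\ j\in\gamma).
$$

In particular $U\in\mathcal K$. Pairing the first equation with $u$ gives

$$
0=\langle u,\nabla^2_{xx}L(x,y)u\rangle+\langle U,V\rangle
=\mathcal Q_z(u)+\langle U_{\beta\beta},V_{\beta\beta}\rangle\ge\mathcal Q_z(u),
$$

so $u=0$ by the SOSC. Then $\nabla g(x)V=0$, and the rows and columns of $V$ indexed by $\alpha$ vanish. Consequently

$$
\langle V,\,g'(x)d+B\rangle=\langle V_{\beta\beta},B_{\beta\beta}\rangle\qquad(d\in\mathbb X,\ B\in\mathcal K).
$$

The right side is either always nonnegative or always nonpositive. By the SRCQ, the same holds for the linear functional $\langle V,\cdot\rangle$ on all of $\mathbb S^n$. Hence $V=0$. $\square$

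## 4 The stratified Gauss–Newton method

### 4.1 The algorithm

We write Algorithms 1 and 2 of [2], with zero stopping tolerance, in the variables $(x,A)$. Fix $\delta>0$, $\eta\in(0,\frac12)$ and $\rho\in(0,1)$.

**Tangential candidate.** Let $R_z(h)$ be the point of the stratum of $z$ nearest to $z+h$. By [1, Lemma 4 and Proposition 5], the zero section of the tangent bundle has an open neighborhood $\mathcal D$ on which this point is unique and depends smoothly on $(z,h)$. Moreover $R_z(th)=z+th+o(t)$ for $h\in\mathcal T_z$. One such $\mathcal D$ is fixed for each stratum.

The Levenberg–Marquardt direction is

$$
v(z)=\operatorname*{argmin}_{h\in\mathcal T_z}\ \|F(z)+J_zh\|^2+\|F(z)\|^2\|h\|^2
=-\bigl(J_z^*J_z+\|F(z)\|^2I\bigr)^{-1}J_z^*F(z), \tag{6}
$$

with $v(z)=0$ if $F(z)=0$. The tangential candidate is $R_z(tv(z))$, where $t$ is the largest of $1,\rho,\rho^2,\dots$ such that

$$
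(z,tv(z))\in\mathcal D\quad\text{and}\quad \varphi\bigl(R_z(tv(z))\bigr)\le\varphi(z)+\eta t\,\varphi'(z;v(z)). \tag{7}
$$

**Normal candidates.** Put

$$
u=-F_1(z),\qquad U=g'(x)u,\qquad V=F_2(z)-U, \tag{8}
$$

and let $W_1(z)=\Pi_-(KUK)$ and $W_2(z)=\Pi_+(-KVK)$. Both $(0,W_1)$ and $(0,W_2)$ lie in $\mathcal N_z$. Each nonzero $W_i$ gives the candidate

$$
z+t_i(0,W_i),\qquad t_i=\|W_i\|^2/\|E_z(W_i)\|^2 .
$$

Let $S(z)$ be a candidate, tangential or normal, with the least value of $\varphi$.

**Correction.** The point $\hat z=(x,\hat A)$ is obtained by replacing the eigenvalues of $A$ in $[-\delta,\delta]$ with zero.

> **Algorithm SGN.** Choose any $z^0$. For $k=0,1,\dots$:
>
> 1. Stop if $v(z^k)$, $W_1(z^k)$ and $W_2(z^k)$ all vanish.
> 2. If $\varphi(S(\hat z^k))\le\varphi(z^k)$, set $z^{k+1}=S(\hat z^k)$. Otherwise set $z^{k+1}=S(z^k)$.

Let $\delta(\bar z)$ be the least modulus of a nonzero eigenvalue of $\bar A$, with $\delta(\bar z)=\infty$ if $\bar A=0$. Suppose $\delta<\delta(\bar z)$. As $z\to\bar z$, the correction eventually removes exactly those eigenvalues that tend to zero. So, for $z$ near $\bar z$ and with $\mathcal M$ the stratum of $\bar z$,

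$$
\hat z\in\mathcal M,\qquad z\in\hat z+\mathcal N_{\hat z},\qquad \hat z\to\bar z\ \text{ as }z\to\bar z. \tag{9}
$$

The next lemma shows in particular that $S$ is well defined and that $\varphi(S(z))\le\varphi(z)$.

**Lemma 3.** *The following hold at every $z$.*

(a) *If $v(z)\ne0$, then $\varphi'(z;v(z))<0$, and (7) holds with strict inequality for all small $t>0$.*

(b) *If $W_i\ne0$, then $E_z(W_i)\ne0$, and $\varphi$ decreases strictly along the segment from $z$ to the $i$th normal candidate.*

(c) *The point $z$ is D-stationary if and only if $J_z^*F(z)=0$, $U_{\beta\beta}\succeq0$ and $V_{\beta\beta}\succeq0$. Equivalently, $v(z)$, $W_1$ and $W_2$ all vanish.*

*Proof.* (a) By (6), $\varphi'(z;v)=-\|J_zv\|^2-\|F(z)\|^2\|v\|^2<0$. Now use $\varphi(R_z(tv))=\varphi(z)+t\varphi'(z;v)+o(t)$ and $\eta<1$.

(b) Since $F(z)=(-u,U+V)$, every $(0,N)\in\mathcal N_z$ satisfies

$$
\langle F(z),E_z(N)\rangle=\langle V,\Pi_+(N)\rangle-\langle U,\Pi_-(N)\rangle. \tag{10}
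$$

For $N=W_i$ this equals $-\|W_i\|^2$, so $E_z(W_i)\ne0$. By (4),

$$
\varphi(z+t(0,W_i))=\varphi(z)-t\|W_i\|^2+\tfrac12t^2\|E_z(W_i)\|^2,
$$

which decreases strictly on $[0,t_i]$.

(c) By (1), $\varphi'(z;h+(0,N))=\langle F(z),J_zh\rangle+\langle F(z),E_z(N)\rangle$ for $h\in\mathcal T_z$ and $(0,N)\in\mathcal N_z$. The claim follows from (10) and the self-duality of the semidefinite cone. $\square$

We now apply Lemma 2 twice, once with each sign of $V_{\beta\beta}$.

**Proposition 1.** *Suppose the SOSC and the SRCQ hold at $z$.*

(a) *The point $z$ is D-stationary if and only if $F(z)=0$.*

(b) *$F'(z;h)\ne0$ for every $h\ne0$.*

*Proof.* (a) A zero of $F$ is clearly D-stationary. Conversely, let $z$ be D-stationary and take $u,U,V$ from (8). By Lemma 3(c) and (1), every $(d,H)\in\mathcal T_z$ satisfies

$$
0=\langle F(z),J_z(d,H)\rangle
=-\langle\nabla^2_{xx}L(x,y)u+\nabla g(x)V,\,d\rangle+\langle\Xi\circ(U+V)-U,\,H\rangle .
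$$

This is (5). Also $U_{\beta\beta}\succeq0$ and $V_{\beta\beta}\succeq0$ by Lemma 3(c). Lemma 2 gives $u=0$ and $V=0$, so $F(z)=0$.

(b) Suppose $F'(z;(u,H))=0$, and now put $U=g'(x)u$ and $V=H-U$. Then (1) gives (5) and $U_{\beta\beta}=\Pi_+(H_{\beta\beta})$. Hence $V_{\beta\beta}=\Pi_-(H_{\beta\beta})$, which is orthogonal to $U_{\beta\beta}$. Lemma 2 gives $u=0$ and $V=0$, so $H=0$. $\square$

### 4.2 Convergence

**Theorem 1** (Bao, Ding, Feng and Li [2]). *If Algorithm SGN stops, it stops at a D-stationary point. Otherwise, let $\bar z$ be an accumulation point of $\{z^k\}$ with $\delta<\delta(\bar z)$, and let $\mathcal M$ be its stratum.*

(a) *The point $\bar z$ is D-stationary.*

(b) *If the SOSC and the SRCQ hold at $\bar z$, then $F(\bar z)=0$, the whole sequence converges to $\bar z$, $z^k\in\mathcal M$ for all large $k$, and*

$$
\|z^{k+1}-\bar z\|=o(\|z^k-\bar z\|).
$$

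*If moreover $f$ and $g$ are $LC^2$ near $\bar x$, then $\|z^{k+1}-\bar z\|=O(\|z^k-\bar z\|^2)$.*

The assertion about stopping is Lemma 3(c).

*Proof of (a).* In both branches of the algorithm,

$$
\varphi(z^{k+1})\le\min\{\varphi(z^k),\ \varphi(S(\hat z^k))\}.
$$

Hence $\varphi(z^k)$ decreases to $\varphi(\bar z)$, and $\varphi(S(\hat z^k))\ge\varphi(\bar z)$ for all $k$. By (9), a subsequence of $\{\hat z^k\}$ tends to $\bar z$ within $\mathcal M$. Suppose $\bar z$ is not D-stationary. We obtain a contradiction by showing that

$$
\varphi(S(z))<\varphi(\bar z)\qquad\text{for all }z\in\mathcal M\text{ near }\bar z. \tag{11}
$$

Since $F(\bar z)\ne0$, Lemma 1 and (6) show that $v$, $W_1$, $W_2$ and $z\mapsto\varphi'(z;v(z))$ are continuous on $\mathcal M$ near $\bar z$. By Lemma 3(c), one of the three directions is nonzero at $\bar z$.

If $W_i(\bar z)\ne0$, the $i$th normal candidate depends continuously on $z\in\mathcal M$ near $\bar z$. At $z=\bar z$ its merit value is below $\varphi(\bar z)$, by Lemma 3(b). This gives (11).

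If $v(\bar z)\ne0$, use Lemma 3(a) to fix a power $t$ of $\rho$ for which (7) holds strictly at $\bar z$. By continuity, (7) holds with this $t$ at all nearby $z\in\mathcal M$. The step accepted at such a point is at least $t$, so

$$
\varphi(S(z))\le\varphi(z)+\eta t\,\varphi'(z;v(z)).
$$

The right side tends to $\varphi(\bar z)+\eta t\,\varphi'(\bar z;v(\bar z))<\varphi(\bar z)$, which again gives (11). $\square$

*Proof of (b).* By part (a) and Proposition 1,

$$
F(\bar z)=0,\qquad F'(\bar z;h)\ne0\quad\text{for all }h\ne0. \tag{12}
$$

Therefore there are $c>0$ and a closed ball $\mathbb B$ centered at $\bar z$ such that

$$
\|F(z)\|\ge c\|z-\bar z\|\quad(z\in\mathbb B),\qquad
\|J_zh\|\ge c\|h\|\quad(z\in\mathbb B\cap\mathcal M,\ h\in\mathcal T_z). \tag{13}
$$

Indeed, if the first bound failed, then $F(\bar z+s_jh_j)/s_j\to0$ for some $s_j\downarrow0$ and unit vectors $h_j\to h$. Since $F$ is locally Lipschitz, this would give $F'(\bar z;h)=0$. The second bound holds because $J_{\bar z}$ is injective, while $\mathcal T_z$ and $\widetilde F'(z)$ vary continuously.

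Consider one iteration from a point $z^k$ close to $\bar z$. Put $z=\hat z^k=(x,A)$ and $r=\|z-\bar z\|$. By (9), $z\in\mathcal M$, and $r\to0$ as $z^k\to\bar z$. If $r=0$, then $z^{k+1}=S(\bar z)=\bar z$, so assume $r>0$. We write $e(r)$ for any quantity that is $o(r)$, and is $O(r^2)$ in the $LC^2$ case.

*Step 1: the error is almost tangential.* Let $w$ be the orthogonal projection of $\bar z-z$ onto $\mathcal T_z$. Put $K=K(A)$ and $\bar K=K(\bar A)$. Since $KA=0$ and $\bar K\bar A=\bar A\bar K=0$, the normal component of $\bar z-z$ has matrix part

$$
K(\bar A-A)K=(K-\bar K)\bar A(K-\bar K).
$$

By Lemma 1, $K-\bar K=O(r)$. Thus

$$
w=\bar z-z+O(r^2). \tag{14}
$$

*Step 2: the full tangential step is fast.* Let $v=v(z)$. By (3), (14) and Taylor's formula,

$$
F(z)+J_zw=\widetilde F(z)+\widetilde F'(z)(\bar z-z)+O(r^2)=e(r).
$$

Comparing $v$ with $w$ in (6) gives

$$
\|F(z)+J_zv\|\le\|F(z)+J_zw\|+\|F(z)\|\,\|w\|=e(r). \tag{15}
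$$

Hence $J_z(v-w)=e(r)$. By (13), $v-w=e(r)$, and by (14), $z+v-\bar z=e(r)$. In particular $(z,v)\in\mathcal D$ for small $r$.

Let $z^+=R_z(v)$. Since $\bar z\in\mathcal M$, the point $z^+$ is at least as close to $z+v$ as $\bar z$ is. Therefore

$$
\|z^+-\bar z\|\le2\|z+v-\bar z\|=e(r),\qquad\text{and so}\qquad\varphi(z^+)=o(r^2). \tag{16}
$$

*Step 3: every competing point has a large residual.* Let $z'$ be $z$, or $z^k$, or a normal candidate at $z$. In each case $z'\in z+\mathcal N_z$; for $z^k$ this is (9). So the tangential component of $\bar z-z'$ is still $w$, and for small $r$

$$
\|z'-\bar z\|\ge\|w\|\ge r/2. \tag{17}
$$

Moreover $z'\in\mathbb B$. This is clear for $z$ and $z^k$. For a normal candidate, Lemma 3(b) gives $\varphi\le\varphi(z)=O(r^2)$ on the segment $[z,z']$. By (13), $\varphi$ is bounded away from zero on the boundary of $\mathbb B$, so for small $r$ the segment cannot reach that boundary. Now (13) and (17) give

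$$
\varphi(z')\ge c^2r^2/8. \tag{18}
$$

*Step 4: the algorithm selects $z^+$.* By (15),

$$
\varphi'(z;v)=\langle F(z),F(z)+J_zv\rangle-2\varphi(z)=-2\varphi(z)+o(r^2).
$$

For $t=1$, the right side of (7) is therefore $(1-2\eta)\varphi(z)+o(r^2)$. For small $r$ this exceeds $\varphi(z^+)$, by (16) and by (18) with $z'=z$. So $z^+$ is the tangential candidate. By (16) and (18) again, its merit value is below those of the normal candidates and of $z^k$. Hence

$$
z^{k+1}=z^+\in\mathcal M,\qquad \|z^{k+1}-\bar z\|=e(r),\qquad r\le2\|z^k-\bar z\|,
$$

where the last inequality is (17) with $z'=z^k$.

In particular, there is a ball about $\bar z$ in which each iteration lands in $\mathcal M$ and at least halves the distance to $\bar z$. The sequence enters this ball because $\bar z$ is an accumulation point. It then stays there and converges to $\bar z$ at the stated rates. $\square$

**Remark 1.** In [2], a tangent vector is written either as $(d,H)$ or, in the original variables, as $(d,H-g'(x)d)$. The norm $\|h\|$ in (6), and with it the adjoint $J_z^*$, may be taken in either representation. The proof uses only that this norm comes from an inner product depending continuously on $z$.

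## 5 Conclusion

The convergence theorem for the SGN method follows from one algebraic lemma, a continuity argument and the orthogonality estimate (17). The perturbation theory developed in [2] is of independent interest, but it is not needed for this purpose. The proof of part (b) uses the SOSC and the SRCQ only through (12). Its conclusions therefore hold at any accumulation point that satisfies (12) and the threshold condition.

## References

1. Absil, P.-A., Malick, J.: Projection-like retractions on matrix manifolds. SIAM J. Optim. **22**, 135–158 (2012)
2. Bao, C., Ding, C., Feng, F., Li, J.: Stratification for nonlinear semidefinite programming. arXiv:2601.08362, version of September 22, 2026
3. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
4. Deng, Z., Hu, J., Deng, K., Wen, Z.: An efficient primal dual semismooth Newton method for semidefinite programming. arXiv:2504.14333
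5. Ding, C., Sun, D., Zhang, L.: Characterization of the robust isolated calmness for a class of conic programming problems. SIAM J. Optim. **27**, 67–90 (2017)
6. Feng, F., Ding, C., Li, X.: A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity. arXiv:2402.13814
7. Lin, H., Luo, Z., Zhou, S.: A semismooth Newton method with spectral correction for sparse nonlinear semidefinite programming. arXiv:2612.48822
8. Olikier, G., Gallivan, K.A., Absil, P.-A.: First-order optimization on stratified sets. arXiv:2303.16040
9. Polak, E.: Computational Methods in Optimization. Academic Press, New York (1971)
10. Sun, D.: The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications. Math. Oper. Res. **31**, 761–776 (2006)
11. Sun, D., Sun, J.: Semismooth matrix-valued functions. Math. Oper. Res. **27**, 150–169 (2002)
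12. Yamashita, N., Fukushima, M.: On the rate of convergence of the Levenberg–Marquardt method. Computing Suppl. **15**, 239–249 (2001)
13. Zhang, Y., Zhang, L.: On the upper Lipschitz property of the KKT mapping for nonlinear semidefinite optimization. Oper. Res. Lett. **44**, 474–478 (2016)

## Appendix A. Smoothness on a stratum

*Proof of Lemma 1.* We use the standard Schur complement chart (cf. [3]). Take blocks in an eigenbasis of $\bar A$, put $\sigma=\alpha\cup\gamma$, and omit empty blocks.

For $A$ near $\bar A$, the block $A_{\sigma\sigma}$ is nonsingular and has the inertia of $\bar A_{\sigma\sigma}$. The matrix $A$ is congruent to the direct sum of this block and its Schur complement. So $A$ has the inertia of $\bar A$ if and only if

$$
A_{\beta\beta}=A_{\beta\sigma}A_{\sigma\sigma}^{-1}A_{\sigma\beta}.
$$

This exhibits $\mathcal M$ locally as the graph of a smooth map. The derivative of that map vanishes at $\bar A$, because $\bar A_{\sigma\beta}=0$. Hence $\mathcal M$ is a smooth submanifold and (2) holds at $\bar z$. The same argument applies at every point of $\mathcal M$.

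For all $A$ near $\bar A$, define the smooth maps

$$
Y(A)=\begin{bmatrix}-A_{\sigma\sigma}^{-1}A_{\sigma\beta}\\ I\end{bmatrix},\qquad
\widetilde K(A)=Y(Y^\top Y)^{-1}Y^\top ,
$$

with the rows of $Y$ ordered as $\sigma,\beta$. On $\mathcal M$ the columns of $Y$ span $\ker A$. There we have $\widetilde K=K$, and hence

$$
\Pi_+(A)=\Pi_+\bigl(A-\widetilde K(A)\bigr).
$$

The right side is smooth on a full neighborhood of $\bar A$. Indeed, $\bar A-K(\bar A)$ is nonsingular, and $\Pi_+(B)=\frac12\bigl(B+(B^2)^{1/2}\bigr)$ is smooth at nonsingular $B$.

Define $\widetilde F$ by substituting this expression for $\Pi_+(A)$ in $F$. Then $\widetilde F$ is $C^1$, and its derivative is locally Lipschitz for $LC^2$ data.

Finally, let $z\in\mathcal M$ be near $\bar z$ and let $h\in\mathcal T_z$. The locally Lipschitz maps $F$ and $\widetilde F$ agree along a curve $z+th+o(t)$ in $\mathcal M$. Therefore $F'(z;h)=\widetilde F'(z)h$, which is (3). $\square$
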